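# LOGARITHMIC ANCHOR BIAS: SELF-NORMALIZING ENERGY MODELS AT FINITE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score matching determines an energy model only up to an additive level. SNARL (Anonymous, 2027) selects this level by regression on a Gaussian at the largest noise level $t_{\max}$. Assuming exact derivative matching, its analysis bounds the resulting offset by $L=d(1-t_{\max})/t_{\max}$, where $d$ is the action dimension. We reduce this linear error to a logarithmic one. When the same anchor is minimized jointly with a score loss at $t_{\max}$, the minimizer has error $O(\log(1+L))$ for every policy on the cube, and this bound is sharp. Anchoring at all noise levels gives logarithmic bounds on the energy error and the log normalizing constant at every level. The proofs rest on a dimension-free weighted inequality for Gaussian measure. We also determine, up to lower-order terms, the smallest normalization error attainable from $n$ policy samples and $k$ evaluations of an approximate energy.

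## 1 INTRODUCTION

Maximum-entropy reinforcement learning uses the policy log-density in its Bellman backups (Haarnoja et al., 2018). For an implicit policy, this quantity has to be learned from samples. SNARL learns it by space and time score matching, and adds a least-squares *anchor* that pulls the energy at noise level $t_{\max}$ toward that of a standard Gaussian.

The guarantee for this method consists of Lemma A.1 and Proposition A.2 of Anonymous (2027). A model with exactly correct derivatives equals the true energy plus a constant, and the anchor selects a constant of size at most $L=d(1-t_{\max})/t_{\max}$.

This guarantee has two limitations. First, the offset reaches $L/2$ for some policies, so at a fixed noise level it grows linearly with dimension. Second, exact matching is imposed as a constraint. The anchor target has the wrong shape, so a model that minimizes the losses jointly does not satisfy that constraint.

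We study unconstrained minimizers, and show that their freedom to bend can be used to remove most of the bias. The score loss dominates where the corrupted policy has more mass than the Gaussian, and the anchor dominates elsewhere. The level is then set along the boundary between these regions. On that boundary the two densities are comparable, so the anchor target is nearly correct.

The paper has three results:

- **Logarithmic bias with the same anchor.** Together with a score loss at $t_{\max}$, the SNARL anchor gives error $O(\log(1+L))$ in place of $O(L)$ (Theorem 1). The logarithm cannot be removed from this bound (Proposition 3).
- **Normalization at every noise level.** Sampling the anchor's noise level like that of the score losses gives exponential tails for the energy error and a logarithmic bound on the log normalizing constant (Theorem 2).
- **The optimal finite-budget error.** For approximate energies, the minimax normalization error is $\frac12(\mathcal C-\log nk)_+$ up to lower-order terms, where $\mathcal C\approx L/2$ is a channel capacity (Theorem 4).

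## 2 RELATED WORK

**Score-Based Log-Density Estimation.** The space and time regression losses come from Vincent (2011), Yu et al. (2025), and Guth et al. (2025). Guth et al. normalize after training by treating the most corrupted distribution as Gaussian, and SNARL makes the same approximation during training. Koehler et al. (2023) relate the accuracy of score matching to isoperimetry. Qin & Risteski (2023) prove a space–time Poincaré inequality for Gaussian mixtures when the noise is large enough to merge the modes. Zhang et al. (2022) connect the modes by mixing in an auxiliary distribution. Our bounds allow the corrupted policy to remain multimodal and far from Gaussian at $t_{\max}$.

**Normalization by Classification.** Noise-contrastive estimation has no population bias (Gutmann & Hyvärinen, 2012), and classification losses have been developed for diffusion energies (OuYang et al., 2026; Yu et al., 2026). Theorems 1 and 2 concern least-squares anchors with a fixed, incorrect target. For these, the SNARL bound is the best earlier result we know. That the overlap of two densities carries their relative normalization goes back to Bennett (1976).

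**The Cost of Normalization.** Sample requirements are known for importance sampling (Chatterjee & Diaconis, 2018; Block & Shetty, 2026) and for estimators that sample both distributions (Chehab et al., 2023; Micaletto, 2026). These works evaluate the unnormalized target exactly. Theorem 4 allows errors in shape and arbitrary adaptive evaluations. Its lower bound combines channel codes, as in Goldfeld et al. (2020), with Poissonized moment matching (Raskhodnikova et al., 2009). Oracles that reveal nothing away from typical points also appear in Xun & Price (2026).

## 3 PRELIMINARIES

All objectives below separate over states, so we fix a state and omit it. The policy $\pi$ is any probability measure on $[-1,1]^d$. Let $T=t_{\max}\in[0.9,1)$ and $0<t_{\min}<T$; SNARL uses $T=0.99$. Set
$$\lambda=(1-T)/T,\qquad L=d\lambda .$$
For independent $a\sim\pi$ and $z\sim\mathcal N(0,I)$, the corrupted action $a^{(t)}=\sqrt{1-t}\,a+\sqrt t\,z$ has conditional density $\varphi_t(\cdot\mid a)$ and marginal density $p_t$. The true energy is $U(x,t)=-\log p_t(x)$, and the error of a model $\hat U$ is $\xi=\hat U-U$. We write $\gamma$ for the standard Gaussian, $\nabla$ for the space gradient, and $C$ for absolute constants that may change between lines.

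**Score Losses.** With $t$ log-uniform on $[t_{\min},T]$, the SNARL score losses regress $\nabla\hat U$ and $\partial_t\hat U$ on unbiased sampled targets. Up to constants independent of $\hat U$ (Anonymous, 2027, Appendix A.2),
$$\mathcal L_{\rm space}=\mathbb E\Big[\frac td\|\nabla\xi(a^{(t)},t)\|^2\Big],\qquad \mathcal L_{\rm time}=\mathbb E\Big[\frac{t^2}{d^2}\big(\partial_t\xi(a^{(t)},t)\big)^2\Big].\tag{1}$$

**The Gaussian Anchor.** The anchor loss is
$$\mathcal L_{\rm anchor}=\frac1{d^2}\,\mathbb E\Big(\hat U(z,T)-\frac{\|z\|^2}2-\frac d2\log 2\pi\Big)^2.\tag{2}$$
Within the family $U+c$, it selects $c=-\mathrm{KL}(\gamma\|p_T)\in[-L,0]$. For a point mass at a vertex of the cube, this divergence is $L+\frac d2\log T\ge L/2$.

**Minimizers.** We minimize population losses over all functions that belong to the Sobolev space $H^1$ on bounded sets. The values of a space–time function at a fixed noise level are its Sobolev trace.

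## 4 SELF-NORMALIZATION WITH LOGARITHMIC ERROR

### 4.1 Anchoring at the Largest Noise Level

Keep the anchor (2), and replace the constraint of exact matching by a denoising loss at the same level:
$$\mathcal L_{\rm top}=\mathcal L_{\rm anchor}+\frac1{d^2L}\,\mathbb E\Big\|\nabla\hat U(a^{(T)},T)-\frac z{\sqrt T}\Big\|^2.\tag{3}$$

**Theorem 1.** *For every policy, $\mathcal L_{\rm top}$ has a unique minimizer $\hat U(\cdot,T)$, and*
$$\mathbb E_{p_T}|\hat U-U|\le C\log(1+L).$$
*If $L\le1$, then also $\mathbb E_{p_T}[\hat U-U]=-\mathrm{KL}(\gamma\|p_T)+O(L^{3/2})$.*

This applies directly to the setting of the SNARL proposition. Given a model $U+c$ with exact derivatives, choose $c$ by least-squares regression on $\hat U(\cdot,T)$ at corrupted policy samples. Then $c=\mathbb E_{p_T}\xi$, so $|c|\le C\log(1+L)$. The offset agrees with the earlier one to first order as $L\to0$, and its bound is exponentially smaller for large $L$.

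The proof writes $\xi$ as an average of values of the log-ratio $\ell=\log(p_T/\gamma)$. The main difficulty is to show that large positive values receive little weight, whatever the arrangement of the modes. The following inequality does this.

**Lemma 1 (informal).** *For the log-ratio $\ell$ of any corrupted policy,*
$$\int \ell\,f^2e^{\ell/4}\,\mathrm d\gamma\le16\int\|\nabla f\|^2e^{\ell/4}\,\mathrm d\gamma .$$

Appendix A.1 gives the precise statement.

### 4.2 Anchoring at Every Noise Level

To train a single model across noise levels, let $q_t=\mathcal N(0,(t/T)I)$, so that $q_T=\gamma$. Draw the anchor's noise level from the distribution used in (1):
$$\mathcal L_{\rm all}=\mathcal L_{\rm space}+\mathcal L_{\rm time}+\frac1{d^2}\,\mathbb E_{t,\;x\sim q_t}\big(\hat U(x,t)+\log q_t(x)\big)^2.\tag{4}$$
The score losses and all three weights are those of SNARL.

**Theorem 2.** *Let $P=d/(t_{\min}(1-T))$. For every policy, $\mathcal L_{\rm all}$ has a unique minimizer $\hat U$. For every $t\in[t_{\min},T]$,*
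$$\mathbb E_{p_t}\exp\big(|\hat U-U|/4\big)\le P^C,\qquad\Big|\log\int e^{-\hat U(x,t)}\,\mathrm dx\Big|\le C\log P .$$

In particular, the entropy estimate $\mathbb E_{p_t}\hat U$ has error $O(\log P)$. The energy error exceeds $C\log P+4u$ with probability at most $e^{-u}$. For a fixed noise schedule, $\log P=O(\log 2d)$.

## 5 LIMITS OF ANCHORING

### 5.1 Sharpness of the Logarithm

**Proposition 3.** *Let $\pi$ be the point mass at $0$, and suppose $\lambda L\ge9\log(1/\lambda)$. The minimizer of (3) satisfies $\mathbb E_{p_T}\xi\ge\log(1/\lambda)-3$. For $\lambda=d^{-1/3}$ and large $d$, this lower bound is $\frac12\log L-3$.*

### 5.2 Normalization with a Finite Budget

We now consider all normalization procedures, including classification methods. Call $(\pi,\hat U)$ *$\eta$-accurate* if $Z=\int e^{-\hat U(x,T)}\mathrm dx$ is finite and
$$\|e^{-\hat U(\cdot,t)}/Z-p_t\|_1\le\eta\qquad\text{for all }t\in[t_{\min},T].$$
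Exact derivative matching is the case $\eta=0$.

A randomized procedure receives $n$ independent actions and evaluates $\hat U$ at $k$ adaptively chosen points $(x,t)$. Let $R_\eta(n,k)$ be the infimum of errors within which some procedure estimates $\log Z$, with probability at least $2/3$, for every $\eta$-accurate pair. Let $\mathcal C=\max_\pi I(a;a^{(T)})$. It satisfies $(1-\lambda)L/2\le\mathcal C\le L/2$.

**Theorem 4.** *For $0<\eta\le1/100$ and all $n,k\ge1$,*
$$\Big|R_\eta(n,k)-\tfrac12\big(\mathcal C-\log nk\big)_+\Big|\le C\sqrt{1+L}\,\log(1/\eta).$$
*Moreover, $R_\eta(n,k)\le C$ whenever $\log nk\ge\mathcal C+7\sqrt L$.*

For fixed $T$ and $\eta$, the capacity has order $d$ and the remainder has order $\sqrt d$. To leading order in the exponent, bounded error requires $e^{\mathcal C}$ of one resource when the other is bounded, while $e^{\mathcal C/2}$ of each suffices.

## 6 CONCLUSION

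A least-squares Gaussian anchor can normalize an energy to logarithmic accuracy even when the corrupted policy is far from Gaussian. Theorems 1 and 2 concern population minimizers of (3) and (4); we make no such claim for the unmodified SNARL objective. The constants are not optimized, and the gain is for large $L$, whereas the SNARL benchmarks have $L<1$. Theorem 4 shows that for large $L$, normalizing an approximate energy has exponential worst-case cost. It remains to identify policy classes for which that cost is small.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A.1 proves Lemma 1, Appendices A.2 and A.3 prove Theorems 1 and 2, Appendix A.4 proves Proposition 3, and Appendix A.5 proves Theorem 4.

## A DERIVATION

### A.1 Formal statement and proof of Lemma 1

**Lemma A.1.** *Let $\ell:\mathbb R^d\to\mathbb R$ be smooth, with gradient of at most linear growth. Suppose that $\int e^\ell\,\mathrm d\gamma=1$ and that $\ell(y)+\|y\|^2$ is convex. Then every compactly supported $f\in H^1$ satisfies*
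$$\int\ell\,f^2e^{\ell/4}\,\mathrm d\gamma\le16\int\|\nabla f\|^2e^{\ell/4}\,\mathrm d\gamma .$$

We use two facts about a standard Brownian motion $B$ with filtration $(\mathcal F_s)$ (Föllmer, 1985; Lehec, 2013).

- **(F1)** For bounded adapted $v$, the law of $B_1+\int_0^1v_s\,\mathrm ds$ has relative entropy at most $\frac12\mathbb E\int_0^1\|v_s\|^2\mathrm ds$ with respect to $\gamma$.
- **(F2)** Let $g$ be a probability density with respect to $\gamma$ whose logarithm is smooth and constant outside a compact set. There is a bounded adapted $u$ such that $Y=B_1+\int_0^1u_s\,\mathrm ds$ has law $g\gamma$ and $u_s=\mathbb E[\nabla\log g(Y)\mid\mathcal F_s]$.

The idea of combining convexity with a rescaled drift comes from Chen (2023).

*Proof.* Take $g,u,Y$ as in (F2). Put $A=\int_0^1u_s\,\mathrm ds$ and $\rho^2=\mathbb E\int_0^1\|u_s\|^2\mathrm ds$. Then
$$\mathbb E\|A\|^2\le\rho^2,\qquad\mathbb E\langle\nabla\log g(Y),A\rangle=\rho^2 .$$
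Since $e^\ell\gamma$ is a probability measure, $\mathbb E_\mu\ell\le\mathrm{KL}(\mu\|\gamma)$ for the law $\mu$ of $Y+A$. Thus (F1), with $v=2u$, gives $\mathbb E\ell(Y+A)\le2\rho^2$. Convexity gives
$$\ell(Y+A)\ge\ell(Y)+\langle\nabla\ell(Y),A\rangle-\|A\|^2,$$
so $\mathbb E\langle\nabla\ell(Y),A\rangle\le3\rho^2-\mathbb E\ell(Y)$. With $D^2=\mathbb E\|\nabla\log g(Y)-\frac14\nabla\ell(Y)\|^2$, Cauchy–Schwarz yields
$$\rho^2\le D\rho+\tfrac34\rho^2-\tfrac14\mathbb E\ell(Y).$$
Hence $\mathbb E\ell(Y)\le4D\rho-\rho^2\le4D^2$. For $g\propto w^2$, this reads
$$\int\ell\,w^2\,\mathrm d\gamma\le16\int\big\|\nabla w-\tfrac18w\nabla\ell\big\|^2\mathrm d\gamma .\tag{5}$$

Now let $w_0\in C_c^\infty$ and apply (5) to $w=(w_0^2+\varepsilon)^{1/2}$. We have $\|\nabla w\|\le\|\nabla w_0\|$ and $w\nabla w=w_0\nabla w_0$. Expanding the square and letting $\varepsilon\to0$ proves (5) for $w_0$. Mollification extends it to compactly supported $H^1$ functions. Take $w_0=fe^{\ell/8}$. □

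### A.2 From the objectives to an averaging operator

We treat two settings together.

- **Setting I, for (3):** $\nu=\delta_T$, $\Gamma(f)=\|\nabla f\|^2/L$, and $P=2+L$.
- **Setting II, for (4):** $\nu$ is log-uniform on $[t_{\min},T]$, $\Gamma(f)=t\,d\,\|\nabla f\|^2+t^2(\partial_tf)^2$, and $P$ is as in Theorem 2.

Let $p$ and $q$ be the probability measures $p_t(x)\,\mathrm dx\,\nu(\mathrm dt)$ and $q_t(x)\,\mathrm dx\,\nu(\mathrm dt)$. Put
$$L_t=d(1-t)/t,\qquad W=(1-T)\|x\|^2/t,$$
so that $L\le L_t\le P$ on the support of $\nu$. The log-ratio $\ell=\log(p_t/q_t)$ is
$$\ell=-\frac d2\log T-\frac W2+\log\mathbb E_a\exp\Big(\frac{\sqrt{1-t}}t\langle a,x\rangle-\frac{1-t}{2t}\|a\|^2\Big).\tag{6}$$

**Lemma A.2 (Estimates on the log-ratio).** *For each $t$ in the support of $\nu$:*

*(a) In the variable $y=\sqrt{T/t}\,x$, the measure $q_t$ becomes $\gamma$, and $\ell$ satisfies the hypotheses of Lemma A.1.*

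*(b) We have $t\|\nabla\ell\|^2\le2(1-T)W+2L_t$. The set $\{x:\ell\ge0\}$ is compact, and $t\|\nabla\ell\|^2\le14L_t$ on it. In Setting II, and in Setting I with $L\ge1$, we have $\Gamma(\ell)\le P^C(1+W)^2$.*

*(c) We have $\mathbb E_{q_t}e^{-4\ell}\le e^{CL_t}$ and $\mathbb E_{q_t}e^W\le e^{CL}$.*

*(d) If $\sigma^2=t\,\mathbb E_{p_t}\|\nabla f\|^2<\infty$, then*
$$|\mathbb E_{p_t}f-\mathbb E_{q_t}f|\le(e^{CL_t}-1)^{1/2}\sigma,\qquad\mathbb E_{p_t}|f-\mathbb E_{q_t}f|\le2e^{CL_t}\sigma .$$

*Proof.* (a) The last term of (6) is smooth and convex with bounded gradient. Also $W=\lambda\|y\|^2$ and $\lambda\le1/9$.

(b) Differentiating (6) gives $\sqrt t\,\|\nabla\ell\|\le\sqrt{(1-T)W}+\sqrt{L_t}$. Equation (6) also gives
$$\ell\le L/2-W/2+\sqrt{L_tW/(1-T)}.$$
Thus $\ell\ge0$ forces $(1-T)W\le(1+\sqrt2)^2L_t\le6L_t$. This proves the claims in Setting I. In Setting II, we use in addition $|\partial_t\ell|\le P^C(1+\|x\|^2)$, which follows from (6), and $\|x\|^2\le PW$.

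(c) By Jensen's inequality, it suffices to consider a point mass. Then $-4\ell\le2\lambda\|y\|^2-4\langle\theta,y\rangle+2L_t$ for a vector $\theta$ with $\|\theta\|^2\le L_t/T$. The first expectation is at most
$$(1-4\lambda)^{-d/2}\exp\Big(\frac{8\|\theta\|^2}{1-4\lambda}+2L_t\Big)\le e^{CL_t}.$$
The second equals $(1-2\lambda)^{-d/2}$.

(d) Write $\varphi=\varphi_t(\cdot\mid a)$, and let $m_a$ and $\sigma_a^2$ be the mean and variance of $f$ under $\varphi$. The Gaussian Poincaré inequality gives $\mathbb E_a\sigma_a^2\le\sigma^2$. Part (c) for a point mass gives $\int q_t^2/\varphi\le e^{CL_t}$. Therefore
$$|\mathbb E_{q_t}f-m_a|=\Big|\int(f-m_a)\Big(\frac{q_t}\varphi-1\Big)\varphi\Big|\le(e^{CL_t}-1)^{1/2}\sigma_a .$$
Average over $a$, using $\mathbb E_\varphi|f-m_a|\le\sigma_a$ for the second claim. □

**The variational equation.** Define
$$\mathcal E(f)=\int\Gamma(f)\,\mathrm dp,\qquad Q(f)=\mathcal E(f)+\int f^2\,\mathrm dq,$$
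and use the same letters for the associated bilinear forms. The weights are continuous and positive, so the functions with $Q(f)<\infty$ form a Hilbert space $V$. It contains the constants and is closed under composition with Lipschitz functions.

By (1), either objective, multiplied by $d^2$, equals
$$\mathcal E(\xi)+\int(\xi-\ell)^2\,\mathrm dq\tag{7}$$
up to a constant. For $\psi\in L^2(q)$, let $S\psi\in V$ be the unique solution of
$$Q(S\psi,f)=\int\psi f\,\mathrm dq\qquad\text{for all }f\in V .$$
Since $\ell\in L^2(q)$, the unique minimizer of (7) is $\xi=S\ell$.

We will use the following *maximum principle*: if $u\in V$ and $Q(u,f)\ge0$ for all nonnegative $f\in V$, then $u\ge0$. Indeed, testing with the negative part gives $0\le Q(u,u_-)=-Q(u_-)$. In particular, $S$ preserves order. Also $S1=1$.

**Lemma A.3 (The averaging density).** *Fix $t_*$ in the support of $\nu$, and let $\Phi(f)=\mathbb E_{p_{t_*}}f(\cdot,t_*)$. There is a nonnegative $G\in V$ with $Q(G,f)=\Phi(f)$ for all $f\in V$. It satisfies*
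$$\int G\,\mathrm dq=1,\qquad\int G^2\,\mathrm dq\le e^{CP},\qquad\int\frac{\Gamma(G)}G\,\mathrm dp\le CP,\tag{8}$$
*where $0/0=0$. For $\kappa\in\{-1,\frac14\}$,*
$$\Phi(e^{\kappa\xi})\le\int e^{\kappa\ell}G\,\mathrm dq .\tag{9}$$

*Proof. Step 1: existence.* Lemma A.2(d) gives $\int|f|\,\mathrm dp\le e^{CP}Q(f)^{1/2}$. This bounds $\Phi$ in Setting I. In Setting II, the function $t\mapsto f(a^{(t)},t)$ is absolutely continuous for almost every $(a,z)$, with derivative
$$\partial_tf+\Big\langle\nabla f,\frac z{2\sqrt t}-\frac a{2\sqrt{1-t}}\Big\rangle .$$
Integrating from a level drawn from $\nu$ to $t_*$, and applying Cauchy–Schwarz, gives
$$\Phi(|f|)\le\int|f|\,\mathrm dp+P^C\mathcal E(f)^{1/2}.$$
In both settings, $\Phi$ therefore has norm at most $e^{CP}$ on $V$. Its Riesz representative $G$ satisfies $Q(G)=\Phi(G)\le e^{CP}$. The maximum principle gives $G\ge0$, and testing with $1$ gives $\int G\,\mathrm dq=1$.

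*Step 2: a logarithmic test function.* Following Moser (1961), test with $\log(G+\varepsilon)$:
$$\int\frac{\Gamma(G)}{G+\varepsilon}\,\mathrm dp+\int G\log(G+\varepsilon)\,\mathrm dq=\Phi\big(\log(G+\varepsilon)\big)\le\log(e^{CP}+\varepsilon).$$
The second integral is at least $\int G\log G\,\mathrm dq\ge0$. Letting $\varepsilon\to0$ completes (8).

*Step 3: Jensen's inequality.* Both functions $e^{\kappa\ell}$ lie in $L^2(q)$, by Lemma A.2(c) and $\int e^\ell\mathrm dq=1$. For every tangent line $\alpha+\beta u$ of $e^{\kappa u}$, order preservation gives $\alpha+\beta\xi\le S(e^{\kappa\ell})$. This inequality passes to traces. Taking the supremum over a countable dense family of tangents gives
$$\Phi(e^{\kappa\xi})\le\Phi(Se^{\kappa\ell})=Q(G,Se^{\kappa\ell})=\int e^{\kappa\ell}G\,\mathrm dq.\qquad\square$$

### A.3 The error of the minimizer

*Proof of Theorems 1 and 2.* In Steps 1–3, assume $L\ge1$ in Setting I.

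*Step 1: negative values of the log-ratio.* Let $h=e^{-\ell}=q_t/p_t$ and $X=\int hG\,\mathrm dq$. Note that
$$\Gamma(h)\,\mathrm dp=\Gamma(\ell)\,h\,\mathrm dq,\qquad\Phi(h)=1 .$$
Lemma A.2(b,c) shows that $h\in V$, so $X$ is finite. Testing the equation for $G$ with $h$ gives
$$X=1-\mathcal E(G,h)\le1+\Big(\int\frac{\Gamma(G)}G\,\mathrm dp\Big)^{1/2}\Big(\int\Gamma(\ell)\,hG\,\mathrm dq\Big)^{1/2}.\tag{10}$$
For $R>0$, we have $(1+W)^8\mathbf 1_{W>R}\le Ce^{W-R/2}$. Hölder's inequality with exponents $2,4,4$, together with (8) and Lemma A.2(c), gives
$$\int_{W>R}G\,h\,(1+W)^2\,\mathrm dq\le e^{CP-R/8}.$$
Choose $R$ to be a large constant multiple of $P$, so that this is at most $1$. Splitting at $W=R$ and using Lemma A.2(b) gives $\int\Gamma(\ell)hG\,\mathrm dq\le P^C(X+1)$. Now (10) reads $X\le1+P^C\sqrt{X+1}$. Hence
$$\int e^{-\ell}G\,\mathrm dq\le P^C.\tag{11}$$

*Step 2: positive values of the log-ratio.* Set $f=\min(\ell_+,1)\sqrt{1+G}$. For $\nu$-almost every $t$, this is a compactly supported $H^1$ function of $x$, with
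$$\|\nabla f\|^2\le\frac{\|\nabla G\|^2}{2(1+G)}\mathbf 1_{\ell>0}+2(1+G)\|\nabla\ell\|^2\mathbf 1_{0<\ell<1}.$$
Apply Lemma A.1 in the variable $y$ and integrate over $t$. Since $f$ vanishes where $\ell\le0$,
$$\int_{\ell\ge1}e^{\ell/4}G\,\mathrm dq\le\int\ell f^2e^{\ell/4}\,\mathrm dq\le\frac{16}T\int t\|\nabla f\|^2e^{\ell/4}\,\mathrm dq .$$
On $\{\ell>0\}$, we have $e^{\ell/4}q_t\le p_t$ and $t\|\nabla\ell\|^2\le14P$. Also $t\|\nabla G\|^2\le P\,\Gamma(G)$. By (8), the right side is at most
$$CP\int\frac{\Gamma(G)}G\,\mathrm dp+CP\int(1+G)\,\mathrm dq\le CP^2.$$
The region $\{\ell<1\}$ contributes at most $e^{1/4}$. Thus
$$\int e^{\ell/4}G\,\mathrm dq\le CP^2.\tag{12}$$

*Step 3: the error and the normalizing constant.* By (9), (11), and (12), both $\Phi(e^{-\xi})$ and $\Phi(e^{\xi/4})$ are at most $P^C$. Hence $\Phi(e^{|\xi|/4})\le P^C$, and Jensen's inequality gives $\Phi(|\xi|)\le C\log P$. Furthermore,
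$$P^{-C}\le e^{-\Phi(\xi)}\le\Phi(e^{-\xi})=\int e^{-\hat U(x,t_*)}\,\mathrm dx\le P^C.$$
This proves Theorem 2. It also proves Theorem 1 for $L\ge1$, because then $\log(2+L)\le2\log(1+L)$.

*Step 4: Setting I with $L\le1$.* Compare $\xi$ with the constant $\mathbb E_\gamma\ell$ in (7). The Gaussian Poincaré inequality, Lemma A.2(b), and $\mathbb E_\gamma W=L$ give
$$L^{-1}\,\mathbb E_{p_T}\|\nabla\xi\|^2\le\mathrm{Var}_\gamma(\ell)\le3L .$$
Testing the equation for $\xi$ with $1$ gives $\mathbb E_\gamma\xi=\mathbb E_\gamma\ell=-\mathrm{KL}(\gamma\|p_T)$. This is $O(L)$ by Lemma A.2(c) and Jensen's inequality. Lemma A.2(d), with $\sigma\le2L$, now gives
$$\mathbb E_{p_T}|\xi|\le CL,\qquad|\mathbb E_{p_T}\xi+\mathrm{KL}(\gamma\|p_T)|\le CL^{3/2}.$$
Since $L\le2\log(1+L)$ in this range, Theorem 1 follows. □

### A.4 A policy with logarithmic error

*Proof of Proposition 3.* For the point mass at $0$, we have $p_T=\mathcal N(0,TI)$ and $\ell=\ell_0-\lambda\|x\|^2/2$, where $\ell_0=\frac d2\log(1+\lambda)$. Put $v=\log(1/\lambda)$ and $u=\ell-v$, and consider
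$$w=v-2-\log(1+e^{-u})\in V.$$
Its derivatives with respect to $\ell$ satisfy $0<w'\le\min(1,e^{-u})$ and $w''\ge-w'$. Direct differentiation gives
$$\frac{\operatorname{div}(p_T\nabla w)}{p_T}=2\lambda(\ell_0-\ell)w''+\big(2(1+\lambda)(\ell_0-\ell)-L\big)w'\ge-(\lambda L+3|\ell|)w',$$
where we used $2\ell_0\le L\le2(1+\lambda)\ell_0$. Next, $|\ell|w'\le(v+1+u_+)e^{-u}$, and the hypothesis implies $\lambda L\ge3(v+1)$. Since $\ell-w=2+\log(1+e^u)$ and $e^{-\ell}=\lambda e^{-u}$,
$$\frac{\operatorname{div}(p_T\nabla w)}{Lp_T}\ge-\lambda e^{-u}(2+u_+)\ge e^{-\ell}(w-\ell).$$
Integration by parts gives $Q(\xi-w,f)\ge0$ for bounded, compactly supported $f\ge0$ in $V$. Truncation and cutoff extend this to all nonnegative $f\in V$. The maximum principle yields $\xi\ge w$.

Finally, $\log(1+e^{-u})\le e^{-u/2}$, and
$$\mathbb E_{p_T}e^{-u/2}=\lambda^{-1/2}\int\sqrt{p_T\gamma}=\lambda^{-1/2}\Big(1-\frac{\lambda^2}{(2+\lambda)^2}\Big)^{d/4}\le\lambda^{-1/2}e^{-\lambda L/18}\le1 .$$
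Hence $\mathbb E_{p_T}\xi\ge v-3$. □

### A.5 The optimal error at a finite budget

Applied in each coordinate, the characterization of Smith (1971) gives an input distribution $\pi^*$, with corrupted densities $p_t^*$, such that
$$\mathrm{KL}(\varphi_T(\cdot\mid a)\,\|\,p_T^*)\le\mathcal C\qquad\text{for all }a\in[-1,1]^d,$$
with equality on the support of $\pi^*$. Comparison with $\mathcal N(0,TI)$ gives $\mathcal C\le L/2$. For uniformly distributed vertices, bounding $\mathrm{KL}$ by $\log(1+\chi^2)$ gives $\mathcal C\ge L/2-d\log\cosh\lambda\ge(1-\lambda)L/2$.

Let $j_t(a,x)=\log(\varphi_t(x\mid a)/p_t^*(x))$. For fixed $a$, the gradient of $j_T(a,a^{(T)})$ in $z$ is $\sqrt\lambda$ times the difference between $a$ and a posterior mean. Its norm is at most $2\sqrt L$. By Gaussian concentration, each one-sided deviation of size $u$ from the mean has probability at most
$$e^{-u^2/(8L)}.\tag{13}$$

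*Proof of Theorem 4. Step 1: an estimator.* Let $B=\exp(\mathcal C+7\sqrt L)$, $r=e^{-\hat U(\cdot,T)}/Z$, and $F=e^{-\hat U(\cdot,T)}/p_T^*$. Use one action to draw $x_0\sim p_T$, and evaluate $F(x_0)$. It suffices to estimate $\log w$, where $w=F(x_0)/Z$. Define
$$\alpha_1=\mathbb E_{a\sim\pi}\min\Big(1,\frac{\varphi_T(x_0\mid a)}{Bp_T^*(x_0)}\Big),\qquad\alpha_2=\mathbb E_{x\sim p_T^*}\min\Big(1,\frac{F(x)}{F(x_0)}\Big).$$
Each of the following holds with probability at least $49/50$.

1. We have $|r(x_0)/p_T(x_0)-1|\le\frac12$, by Markov's inequality.
2. We have $\frac12p_T(x_0)\le B\alpha_1p_T^*(x_0)\le p_T(x_0)$. The upper bound always holds. Its deficit integrates over $x_0$ to $\mathbb E_a\int(\varphi_T-Bp_T^*)_+\le1/100$ by (13), so Markov's inequality applies.
3. We have $p_T\{F\le F(x_0)\}\ge1/50$, because $x_0\sim p_T$.

Write $\asymp$ for equality up to absolute constant factors. On these events, $\alpha_1\asymp w/B$, and
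$$1\ge w\alpha_2=\int\min(wp_T^*,r)\ge r\{F\le F(x_0)\}\ge1/100 .$$
Let $S_1$ be one plus the sum of $n-1$ independent copies of the variable averaged in $\alpha_1$. Define $S_2$ likewise from $k-1$ copies for $\alpha_2$. This respects both budgets. Given $x_0$, we have $S_i\ge1$ and $\mathrm{Var}\,S_i\le\mathbb ES_i$. By Chebyshev's inequality, each relation $S_i\asymp\mathbb ES_i$ holds with probability at least $49/50$.

Thus, with probability at least $0.9$, we have $S_1\asymp1+nw/B$ and $S_2\asymp1+k/w$. Consequently,
$$|\log(S_1/S_2)-\Psi(\log w)|\le C,\qquad\Psi(u)=\Big(u-\log\frac Bn\Big)_+-(\log k-u)_+ .$$
The function $\Psi$ is nondecreasing, with slope at least one outside an interval of length $(\log B-\log nk)_+$. The display confines $\log w$ to a known interval of length at most $(\log B-\log nk)_++2C$. Its midpoint proves both upper bounds.

*Step 2: kernels that are hard to find.* For the lower bound, we may assume $\log nk\le\mathcal C$. Let $c_0$ be a sufficiently small absolute constant, and put
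$$\zeta=c_0\eta,\qquad D=1+\log(2/\zeta)+\sqrt{8L\log(2/\zeta)}.$$
For $t\le T$, generate $a^{(T)}$ from $a^{(t)}$ by further Gaussian corruption. This transition maps $p_t^*$ to $p_T^*$, so for each fixed $a$,
$$\mathbb E\exp\big(j_T(a,a^{(T)})-j_t(a,a^{(t)})\big)=1 .$$
For $a$ in the support of $\pi^*$, Markov's inequality and (13) then give $j_t(a,a^{(t)})\ge\mathcal C-D+1$ with probability at least $1-\zeta$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Set $\tilde\varphi_t=\varphi_t\,\chi(j_t-\mathcal C+D)$. For every such $a$, and every fixed $(x,t)$,
$$\|\tilde\varphi_t(\cdot\mid a)-\varphi_t(\cdot\mid a)\|_1\le\zeta,\qquad\pi^*\{a':\tilde\varphi_t(x\mid a')\ne0\}\le e^{D-\mathcal C}.\tag{14}$$
The second bound follows from $\mathbb E_{a'\sim\pi^*}e^{j_t(a',x)}=1$.

*Step 3: matching moments.* Set
$$n'=n/c_0,\qquad J=\big\lceil\sqrt{\log(n'/c_0)}\,\big\rceil,\qquad u_0=\zeta e^{-3J},\qquad u_1=n'ke^{D-\mathcal C}/c_0 .$$
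Since $\log n\le L/2$,
$$\log(u_0/u_1)\ge\mathcal C-\log nk-C\sqrt{1+L}\,\log(1/\eta).\tag{15}$$
We may assume $u_1<u_0$, since otherwise the claimed lower bound is trivial.

Let $v_i=ie^{-J}/J$ for $1\le i\le J$, and let $H_i$ be the Lagrange basis polynomials for these nodes. The product formula gives $|H_i'|\le J\binom Ji/v_1$ on $[0,v_1]$, which contains $u_0$ and $u_1$. The numbers $\beta_i=H_i(u_0)-H_i(u_1)$ therefore satisfy
$$\sum_i|\beta_i|\le u_0J^22^Je^J\le\zeta .$$
By interpolation, the measures
$$\mu_0=\delta_{u_0}+\sum_i(\beta_i)_-\delta_{v_i},\qquad\mu_1=\delta_{u_1}+\sum_i(\beta_i)_+\delta_{v_i}$$
have equal moments of orders $0,\dots,J-1$.

*Step 4: two random instances.* Fix a hypothesis $b\in\{0,1\}$. For each atom $u$ of $\mu_b$, independently create a Poisson number of *words* of *rate* $u$, with mean $n'e^u\mu_b(\{u\})/u$. Give each word an independent action $a_i\sim\pi^*$. The policy selects a word with probability proportional to its rate, and the model is
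$$e^{-\hat U(x,t)}=\zeta\gamma(x)+\sum_i\tilde\varphi_t(x\mid a_i).$$

Let $N$ be the number of words of rate $u_b$. By Chebyshev's and Markov's inequalities, with probability at least $0.99$ we have $N\asymp n'/u_b$, and the other words have total rate $O(\zeta)Nu_b$. Their rates are at least $u_b$, so their number is $O(\zeta)N$.

On this event, (14) shows that $p_t$ and $e^{-\hat U(\cdot,t)}/N$ are both within $O(\zeta)$ in $L^1$ of the average of $\varphi_t(\cdot\mid a_i)$ over the $N$ main words, for every $t$. For small $c_0$, the pair is thus $\eta$-accurate, and
$$\log Z=\log(n'/u_b)+O(1).\tag{16}$$

*Step 5: indistinguishability.* Generate the samples as follows. Give each word an independent Poisson number of tickets, with mean equal to its rate. Shuffle the tickets and reveal the words on the first $n$. Declare failure if there are fewer than $n$ tickets, which has probability at most $0.01$ on the event of Step 4. Conditional on no failure, the revealed actions are independent draws from the policy.

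The numbers of words with exactly $i$ tickets are independent Poisson variables with means $\frac{n'}{i!}\int u^{i-1}\mathrm d\mu_b$. These means agree under the two hypotheses for $1\le i\le J$. Their sum over $i>J$ is at most $2n'e^{-J^2}\le2c_0$. The laws of the revealed data, including the pattern of repeated words and the failure event, therefore differ by $O(c_0)$ in total variation.

Consider an ideal run in which evaluations are answered using only $\zeta\gamma$ and the revealed words. Its query points are independent of the actions of the unrevealed words. The expected number of words is at most $6n'/u_1$. By (14), the probability that the real and ideal runs differ is at most
$$k\cdot\frac{6n'}{u_1}\cdot e^{D-\mathcal C}=6c_0 .$$
For small $c_0$, the output laws under the two hypotheses thus differ by less than $0.1$ in total variation.

Suppose a procedure attains error $\varepsilon$. By (16), under hypothesis $b$ its output lies within $\varepsilon+C$ of $\log(n'/u_b)$ with probability greater than $0.6$. These two intervals must intersect, so $\varepsilon\ge\frac12\log(u_0/u_1)-C$. Together with (15), this proves the lower bound. □
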